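# Sparse Monotone Equations Have Randomized Evaluation Exponent 1 − Θ(1/s)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many function evaluations are needed to solve a convex constrained equation $F(x)=0$ when $F$ is Lipschitz continuous and strongly monotone on $\mathbb R^n$, with condition number $\kappa$, and has a known dependence pattern with at most $s$ entries in each row and column. We assume neither differentiability nor a decomposition into monotone parts. For fixed $s$, we prove that a randomized method needs only $\kappa^{1-1/(6s+1)}$ evaluations, up to powers of logarithms of $n$, $\kappa$ and the inverse accuracy. For $s\ge3$, we also prove that on suitable patterns every randomized method needs $\kappa^{1-2/s}$ evaluations, up to logarithms. Thus the optimal exponent of $\kappa$ is $1-\Theta(1/s)$. The method is obtained through the minimax theorem, and we do not bound its arithmetic cost.

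**Keywords:** Monotone equations; Derivative-free methods; Sparsity; Evaluation complexity

**Mathematics Subject Classification:** 65H10; 90C56; 90C60

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex. We look for a point $x\in\Omega$ such that

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and is available only through its values.

Many derivative-free methods for (1.1) build on the hyperplane projection of Solodov and Svaiter [17]. Wang, Wang and Xu [19] treated convex constraints, and Xiao and Zhu [20] and Liu and Li [11] used conjugate gradient directions. Abubakar, Kumam and Awwal [2] used a descent Dai-Liao direction and studied it for $L$-Lipschitz, $\mu$-strongly monotone maps. For such maps, with $\kappa=L/\mu$, extragradient-type methods need $O(\kappa\log(1/\varepsilon))$ evaluations [13]. The exponent one cannot be improved by deterministic methods in high dimension [22].

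The problems solved in [2], however, are sparse. In each of the six test problems, an equation involves at most three unknowns. The lower bound says nothing about such problems. Its hard instances are affine, and an affine map with a known sparse pattern is recovered from a bounded number of evaluations by the grouping technique of Curtis, Powell and Reid [6]. This leaves a basic question: *for nonlinear and possibly nonsmooth monotone equations, what is knowledge of the sparsity pattern worth?*

Structure has long been used in quasi-Newton methods [16, 18], and Mohammad, Awwal, Abubakar and Ben Musa [12] proved R-linear convergence of a diagonal method for separable systems. Grapiglia and Chorobura [10] gave worst-case evaluation bounds for derivative-free line search methods on general systems. Dong, Jiang, Lee, Padmanabhan and Ye [8] minimize sums of low-dimensional convex functions with a nearly linear number of calls to individual summands. Their method needs every summand to be convex and to have its own oracle. We know of no earlier result that lowers the exponent of $\kappa$, in high dimension, from the pattern alone.

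We prove the following for patterns with at most $s$ entries in each row and column, where $s$ is fixed. The method may evaluate $F$ outside $\Omega$, and only evaluations are counted.

* **Sparsity always lowers the exponent.** For Lipschitz, strongly monotone maps, a randomized method needs at most $\kappa^{1-1/(6s+1)}\,\mathrm{polylog}(n\kappa/\varepsilon)$ evaluations (Theorem 4.5).
* **A gain of order $1/s$ is the most one can get.** For $s\ge3$, there are patterns with $\log n=O(\log^2\kappa)$ on which every randomized method needs $\kappa^{1-2/s}/\mathrm{polylog}\,\kappa$ evaluations (Theorem 5.1).
* **Strong monotonicity can be dropped.** If $F$ is Lipschitz and monotone and has a zero in $\Omega$, a feasible point with residual $\varepsilon$ costs $\varepsilon^{-2+2/(6s+7)}$ evaluations, up to logarithms (Corollary 5.2). The usual Fejér argument for projection methods gives $\varepsilon^{-2}$.

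The obstacle to the upper bound is that monotonicity is a property of the whole system, so it gives no inequality for a single equation. We show that it nevertheless makes $F$ nearly affine along chords between suitable earlier query points. Each equation sees only $s$ coordinates, and in those coordinates most steps of the method are either small combinations of such chords or large enough for a precomputed table. In both cases the next function value is predictable.

Several tools are borrowed. The passage to a prior is Yao's principle [21], and our use of information gain follows Russo and Van Roy [15] and Bubeck, Dekel, Koren and Peres [3]. Querying at averages is related to anytime online-to-batch conversion [7]. The determinant estimate in Lemma 4.3 is the elliptical potential argument [1]. The lower bound uses pointer chasing [14], secret sharing by parity, and gates in the spirit of conservative logic [9].

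Section 2 contains the assumptions and two inequalities. Section 3 states the algorithm and Section 4 analyses it. Section 5 gives the lower bound and the application to merely monotone equations.

## 2 Preliminaries

Norms are Euclidean unless indicated. The letter $C$ and the $O$-notation refer to constants that depend only on $s$.

**Definition 2.1.** An *$s$-sparse pattern* is a family of sets $N_1,\dots,N_n\subset\{1,\dots,n\}$ with $i\in N_i$ and $|N_i|\le s$, such that every index lies in at most $s$ of the sets. A map $F$ has this pattern if $F_i(x)$ depends only on $x_{N_i}=(x_j)_{j\in N_i}$.

**Assumption A**

(i) $F$ has a known $s$-sparse pattern.

(ii) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) $\mathcal D(x,y):=\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$, where $\mu>0$.

The constants $L$ and $\mu$ are known, and $\kappa=L/\mu$. For each nonempty closed convex set $X$ there is a unique $x^*\in X$ with

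$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X.\tag{2.1}$$

If $F$ has a zero in $X$, it is $x^*$. For $x\in X$,

$$g(x):=\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2.\tag{2.2}$$

Each $N_i$ meets at most $s(s-1)$ other sets of the pattern. We can therefore split the equations into $s^2$ groups with pairwise disjoint sets $N_i$. As in [6], $s^2$ evaluations of $F$ then evaluate every $F_i$ at a point of our choice.

The next lemma is a form of the transportation formula of [4].

**Lemma 2.2.** *Let $F$ be monotone and $1$-Lipschitz on $\mathbb R^n$. For points $x_j$ and convex weights $a_j$,*

$$\Big\|F\Big(\sum_j a_jx_j\Big)-\sum_j a_jF(x_j)\Big\|^2\le2\sum_{j,l}a_ja_l\,\mathcal D(x_j,x_l).$$

*Proof.* Put $\bar x=\sum a_jx_j$, $\bar F=\sum a_jF(x_j)$ and $V=\frac12\sum a_ja_l\mathcal D(x_j,x_l)$. For every $y$,

$$0\le\sum_j a_j\mathcal D(x_j,y)=V+\langle\bar F-F(y),\bar x-y\rangle.$$

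Take $y=\bar x+v/2$ with $v=\bar F-F(\bar x)$. The last term is at most $-\|v\|^2/2+\|v\|^2/4$, so $\|v\|^2\le4V$. □

Let $\phi(x)=x^2$ for $0\le x\le1$ and $\phi(x)=2x-1$ for $x\ge1$. This function is convex, and $\phi(2x)\le4\phi(x)$.

**Lemma 2.3.** *Let $(M_u)$ be a martingale in $\mathbb R^s$ with $M_0=0$, $\|M_u\|\le b$ and final value $M_\infty$. Put $M^*=\sup_u\|M_u\|$ and $S^2=\sum_u\|M_{u+1}-M_u\|^2$. Then*

$$\mathbb E\phi(S)+\mathbb E\phi(M^*)\le C\log(2+b)\,\mathbb E\phi(\|M_\infty\|).$$

*Proof.* The Burkholder-Davis-Gundy theorem [5] states that $\mathbb E\phi(S)\le C\,\mathbb E\phi(M^*)$ for real martingales and convex increasing $\phi$ with $\phi(0)=0$ and $\phi(2x)\le4\phi(x)$. Applied to each coordinate, it gives the same inequality in $\mathbb R^s$.

Put $Z=\|M_\infty\|$. Doob's inequality for the submartingale $(\|M_u\|-x)_+$ gives $\mathbb P(M^*>2x)\le\mathbb E[Z\mathbf 1_{Z>x}]/x$. Hence

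$$\mathbb E\phi(M^*)\le\mathbb E\Big[Z\int_0^Z\min(8,4/x)\,dx\Big]\le C\log(2+b)\,\mathbb E\phi(Z).\qquad\square$$

## 3 Proposed Algorithm

We first consider a normalized problem. Fix a pattern, a nonempty compact convex set $X$ in the unit ball, and a value for $F(0)$. Let $\mathcal F$ be the set of maps with these data that satisfy Assumption A with $L=1$ and $\mu=1/\kappa$. The goal is to approximate the solution $x^*$ of (2.1).

In this section $F$ is drawn from a known, finitely supported distribution on $\mathcal F$. We remove this assumption in Theorem 4.5.

**Parameters.** For an integer $k\ge2$, put

$$\ell=60s,\qquad R=k^\ell,\qquad K=k\ell,\qquad r=R^{-1/2},\qquad \mathcal L=\log(nR),$$

$$\lambda=k^{-12},\qquad h=k^{-36},\qquad\Lambda=k^{60},\qquad\delta=(nR)^{-2}.$$

**Rounding.** All queries lie in $[-1,1]^n$. We round each query and each returned value to fixed finite sets, so finely that the answer to a query $p$ is within $\delta$ of $F(p)$. The algorithm uses only these rounded answers.

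**A table.** Choose a finite set $G$ in the unit ball of $\mathbb R^s$ such that every $y$ in that ball is within $\|y\|/\Lambda+\delta$ of $G$. A union of nets of dyadic balls gives $|G|=O(\Lambda^s\mathcal L)=O(R\mathcal L)$. The algorithm begins by evaluating each $F_i$ on $G$, ignoring surplus coordinates when $|N_i|<s$.

**Conditional means.** The later queries are $p_0,p_1,\dots$, with answers $f_0,f_1,\dots$. Let $\mathbb E_u$ be expectation conditional on the table and on $f_0,\dots,f_{u-1}$. Put

$$w_u=\mathbb E_ux^*\in X,\qquad\rho_u^2=\mathbb E_u\|w_{u+1}-w_u\|^2,\qquad\sigma_u^2=\mathbb E_u\|f_u-\mathbb E_uf_u\|^2.$$

These quantities are known before $f_u$ is seen. Since $(w_u)$ is a martingale in the unit ball,

$$\mathbb E\sum_u\rho_u^2=\mathbb E\sum_u\|w_{u+1}-w_u\|^2\le1.\tag{3.1}$$

**Chains.** For $1\le t\le R$, the *parent* of $t$ is $t-k^j$, where $k^j$ is the largest power of $k$ dividing $t$. The *chain* of $t$ consists of $t$ and its ancestors, down to $0$. It has at most $K$ members.

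**Algorithm 3.1.**

**Step 0.** Compute the table and set $t=0$.

**Step 1 (reference point).** If $t>0$, let $c$ be the mean of the points $z_\tau$ over the ancestors $\tau$ of $t$, and query $p_u=(w_u+c)/2$ repeatedly. If $t=0$, query $p_u=w_u$ repeatedly. Stop after the first query, other than the opening one, for which

$$\|w_u-w_{u-1}\|\le r\qquad\text{and}\qquad\rho_u\le r.$$

For this query set $U_t=u$ and $z_t=p_u$.

**Step 2.** If $t=R$, return $\bar v=\frac1R\sum_{\tau<R}v_\tau$.

**Step 3 (test points).** Let $c$ be the mean of the points $z_\tau$ over the whole chain of $t$. Make three consecutive queries $p_u=(1-\lambda)w_u+\lambda c$. Call the second $v_t'$ and the third $v_t$.

**Step 4.** Increase $t$ by one and go to Step 1.

Each $U_t$ is a stopping time. A query in Step 1 that is neither the opening nor the last one has $\|w_u-w_{u-1}\|^2+\rho_u^2>1/R$. By (3.1), the expected number of such queries is at most $2R$. The expected cost of the algorithm is therefore $O(R\mathcal L)$ evaluations.

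## 4 Complexity analysis

We use two elementary estimates. First, if $p_{u-1}$ and $p_u$ belong to the same execution of Step 1 or Step 3, predicting $f_u$ by $f_{u-1}$ gives

$$\sigma_u\le\|w_u-w_{u-1}\|+2\delta.\tag{4.1}$$

Second,

$$\mathbb E_u\langle f_u,w_u-x^*\rangle=-\mathbb E_u\langle f_u-\mathbb E_uf_u,\,w_{u+1}-w_u\rangle\le\sigma_u\rho_u.$$

For a query $p_u=(1-a)w_u+ac$ we have $w_u-p_u=\frac a{1-a}(p_u-c)$, and hence

$$\mathbb E_u\Big[g(p_u)+\frac a{1-a}\langle F(p_u),p_u-c\rangle\Big]\le\sigma_u\rho_u+2\delta.\tag{4.2}$$

When $t$ is fixed, we write $z^0,\dots,z^j$ for the reference points along its chain, in increasing order. For a point $p$, put

$$Q_t(p)=\frac1{j+1}\sum_{l}\mathcal D(p,z^l)+\frac1{(j+1)^2}\sum_{l,l'}\mathcal D(z^l,z^{l'}).$$

**Lemma 4.1.** *Let $p=p_u$ be $v_t$ or $v_t'$. Then*

$$\mathbb Eg(p)+\lambda\,\mathbb EQ_t(p)\le\mathbb E[\sigma_u\rho_u]+C\lambda Kr^2.$$

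*Proof.* Let $c^l$ be the mean of $z^0,\dots,z^{l-1}$. Put $b_l=\mathbb E\langle F(z^l),z^l-c^l\rangle$ for $l\ge1$, and $b_0=0$. By (4.1), (4.2) and the stopping rule,

$$\mathbb Eg(z^l)+b_l\le2r^2.\tag{4.3}$$

In particular, $b_l\le2r^2$.

We claim that, for every $y\in\{z^{l+1},\dots,z^j,p\}$,

$$\mathbb E\langle F(z^l),z^l-y\rangle\le3(l+1)r^2.\tag{4.4}$$

Suppose this holds for all smaller indices. By monotonicity,

$$\langle F(z^l),z^{l'}-z^l\rangle\le\langle F(z^{l'}),z^{l'}-z^l\rangle\qquad(l'<l).$$

Thus $-b_l\le3lr^2$, and (4.3) gives $\mathbb Eg(z^l)\le(3l+2)r^2$.

The point $y$ is a convex combination, with deterministic weights, of $c^{l+1}$ and of means $w_{u'}$ taken at stopping times after the query $z^l$ has been answered. For each such mean, optional stopping gives

$$\mathbb E\langle F(z^l),z^l-w_{u'}\rangle\le\mathbb Eg(z^l)+2\delta\le3(l+1)r^2.$$

Also $\mathbb E\langle F(z^l),z^l-c^{l+1}\rangle=\frac l{l+1}b_l\le2r^2$. This proves (4.4).

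Now use the identity

$$\mathcal D(y,z)=\langle F(y),y-z\rangle+\langle F(z),z-y\rangle.$$

Together with (4.4), it shows that the mean of $\mathbb E\mathcal D(z^l,z^{l'})$ over $l'<l$ is at most $b_l+3Kr^2\le5Kr^2$. This bounds the second term of $Q_t$. It also gives

$$\frac1{j+1}\sum_l\mathbb E\mathcal D(p,z^l)\le\mathbb E\langle F(p),p-c^{j+1}\rangle+3Kr^2.$$

Insert this in (4.2) with $a=\lambda$, and use $2\delta\le\lambda r^2$. □

Summing Lemma 4.1 over $t$, and using (3.1), (4.1) and the Cauchy-Schwarz inequality, we obtain

$$\mathbb E\sum_{t<R}\big(Q_t(v_t)+Q_t(v_t')\big)\le C(\lambda^{-1}+K).\tag{4.5}$$

Our aim is to improve (4.1) at the points $v_t$. Let $u(t)$ be the index of the query $v_t$. For a fixed equation $i$, define

$$y_u=(w_u)_{N_i},\qquad\xi_t=y_{u(t)}-y_{u(t)-1},\qquad\Delta_\tau=y_{U_\tau}-y_{U_{\mathrm{parent}(\tau)}}.$$

With $h_1=h/(24K^{5/2})$, put

$$e_{i,t}=\min_{\|\beta\|\le h_1}\Big\|\xi_t-\sum_\tau\beta_\tau\Delta_\tau\Big\|,\qquad D_{i,t}=\max_{u\le u(t)}\|y_u\|,$$

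where $\tau$ runs over the nonzero members of the chain of $t$. Both numbers are known before $v_t$ is answered.

**Lemma 4.2.** *For each $t<R$,*

$$\mathbb E\sigma_{u(t)}^2\le Ch\,\mathbb E\big(Q_t(v_t)+Q_t(v_t')\big)+C\sum_i\mathbb E\min(e_{i,t},D_{i,t}/\Lambda)^2+Cn\delta^2.$$

*Proof.* The conditional variance is at most the mean square error of any prediction made before the answer. We give two predictions of $F_i(v_t)$.

The first comes from the table. Since $v_t$ is a convex combination of means $w_u$ with $u\le u(t)$, its error is at most $D_{i,t}/\Lambda+2\delta$.

The second is a secant prediction. The conditional mean used to form $z^l$ equals $2z^l-c^l$ for $l\ge1$, and equals $z^0$ for $l=0$. So each $\Delta_\tau$ is the restriction to $N_i$ of a combination of the vectors $z^l-z^0$ whose coefficients have $\ell_1$-norm at most $6$. Since $v_t-v_t'=(1-\lambda)(w_{u(t)}-w_{u(t)-1})$, there is a known $\beta\in\mathbb R^j$, depending on $i$, with

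$$\|\beta\|_1\le\frac h{4K^2},\qquad\Big\|\Big(v_t-v_t'-\sum_{l\ge1}\beta_l(z^l-z^0)\Big)_{N_i}\Big\|\le e_{i,t}.\tag{4.6}$$

We predict $F_i(v_t)$ by

$$P_i=F_i(v_t')+\sum_{l\ge1}\beta_l\big(F_i(z^l)-F_i(z^0)\big).$$

The rounded answers determine $P_i$ within $O(\delta)$.

To estimate the error, let $\alpha\in[-1,1]^j$ and put

$$z(\alpha)=c^{j+1}+\frac1{2K^2}\sum_{l\ge1}\alpha_l(z^l-z^0).$$

This is a convex combination of $z^0,\dots,z^j$ with weights at most $3/(2(j+1))$. Let $\bar F(\alpha)$ be the same combination of the values $F(z^l)$, and define

$$E(p,\alpha)=F\big((1-h)p+hz(\alpha)\big)-(1-h)F(p)-h\bar F(\alpha).$$

Lemma 2.2 gives

$$\|E(p,\alpha)\|^2\le6hQ_t(p).\tag{4.7}$$

Put $\alpha'=\alpha+2K^2(1-h)\beta/h$. The shift has $\ell_1$-norm at most $1/2$. Therefore $\alpha'$ lies in the cube for a set of $\alpha$ of relative volume at least $3/4$.

For these $\alpha$, (4.6) shows that the points $(1-h)v_t+hz(\alpha)$ and $(1-h)v_t'+hz(\alpha')$ are within $e_{i,t}$ of each other on $N_i$. The values of $F_i$ at these two points thus differ by at most $e_{i,t}$, which gives

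$$(1-h)|F_i(v_t)-P_i|\le e_{i,t}+|E_i(v_t,\alpha)|+|E_i(v_t',\alpha')|.$$

Square and average over these $\alpha$. Writing $\operatorname{av}_\alpha$ for the average over the whole cube, we get

$$|F_i(v_t)-P_i|^2\le C\big(e_{i,t}^2+\operatorname{av}_\alpha E_i(v_t,\alpha)^2+\operatorname{av}_\alpha E_i(v_t',\alpha)^2\big).$$

The two averages no longer involve the shift, so we can sum them over $i$ by (4.7). Use the secant prediction when $e_{i,t}\le D_{i,t}/\Lambda$, and the table otherwise. □

The next lemma is where the bounded size of $N_i$ controls the motion of the algorithm.

**Lemma 4.3.** *For every $i$, with $D=\sup_u\|y_u\|$,*

$$\mathbb E\sum_{t<R}\min(e_{i,t},D_{i,t}/\Lambda)^2\le\frac{Ck\mathcal L^{2\ell+1}}{h_1\Lambda}\,\mathbb ED^2+R\delta^2.$$

*Proof.* Fix $A\ge\delta$ and put $a=A/h_1$. Define a norm, known at time $U_t$, by

$$\|v\|_t^2=v^T\Big(a^2I+\sum_\tau\Delta_\tau\Delta_\tau^T\Big)^{-1}v,$$

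where $\tau$ again runs over the nonzero members of the chain of $t$. If $\|\xi_t\|_t\le h_1$, then $\xi_t=\sum\beta_\tau\Delta_\tau+av$ with $\|\beta\|^2+\|v\|^2\le h_1^2$, and so $e_{i,t}\le A$.

Let $\chi_t$ be the indicator of the event $\max_{u\le U_t}\|y_u\|>\Lambda A$. Let $\nu(A)$ count the indices $t<R$ with $\min(e_{i,t},D_{i,t}/\Lambda)>A$. Each such index has $\chi_{t+1}=1$, and all but one have $\chi_t=1$. Hence

$$\nu(A)\le\mathbf 1_{D>\Lambda A}+h_1^{-2}\sum_{t<R}\chi_t\,\phi(\|\xi_t\|_t).\tag{4.8}$$

Write $Y_t=y_{U_t}$. For $0\le m\le\ell$, put

$$\Psi_m=\mathbb E\sum_{t<R,\ k^m\mid t}\chi_t\,\phi\big(\|Y_{t+k^m}-Y_t\|_t\big),\qquad\Gamma=\frac4a\,\mathbb E[D\mathbf 1_{D>\Lambda A}].$$

Since $\phi(x)\le2x$, we have $\Psi_\ell\le\Gamma$. We claim that

$$\Psi_{m-1}\le C\mathcal L^2\,\Psi_m+k\Gamma\qquad(1\le m\le\ell).\tag{4.9}$$

Consider a block $[t,t+k^m]$ with $k^m\mid t$. Put $t_l=t+lk^{m-1}$ and $\eta_l=Y_{t_{l+1}}-Y_{t_l}$. For $1\le l<k$, the parent of $t_l$ is $t_{l-1}$. The matrix defining $\|\cdot\|_{t_l}$ is thus obtained from that of $\|\cdot\|_t$ by adding $\sum_{l'<l}\eta_{l'}\eta_{l'}^T$.

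Put $x_l=\|\eta_l\|_{t_l}$ and $S^2=\sum_{l<k}\|\eta_l\|_t^2$. The rank-one determinant formula gives

$$\sum_{l<k}x_l^2\le S^2,\qquad\prod_{l<k}(1+x_l^2)\le(1+S^2)^s.$$

If $S\le1$, it follows that $\sum\phi(x_l)\le\phi(S)$. If $S>1$, then $\phi(x_l)\le\phi(S)\log_2(1+x_l^2)$ for every $l$. Since $S^2\le4k/\delta^2$, in both cases

$$\sum_{l<k}\phi(x_l)\le C\mathcal L\,\phi(S).$$

Condition on time $U_t$, and apply Lemma 2.3 to the martingale $(Y_{t_l}-Y_t)_{l\le k}$ in the norm $\|\cdot\|_t$. This shows that the blocks with $\chi_t=1$ contribute at most $C\mathcal L^2\Psi_m$ to $\Psi_{m-1}$.

Among the blocks with $\chi_t=0$, at most one contains a point $t_l$ with $l<k$ and $\chi_{t_l}=1$. Such a block exists only when $D>\Lambda A$, and each of its $k$ terms is at most $4D/a$. This proves (4.9).

Iterating gives $\Psi_0\le Ck\mathcal L^{2\ell}\Gamma$. The vector $\xi_t$ is the difference of two values of $y_u$ at times between $U_t$ and $U_{t+1}$. The maximal inequality in Lemma 2.3 therefore gives

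$$\mathbb E\sum_{t<R}\chi_t\,\phi(\|\xi_t\|_t)\le C\mathcal L\,\Psi_0.$$

With (4.8), we obtain

$$\mathbb E\nu(A)\le\frac{Ck\mathcal L^{2\ell+1}}{h_1A}\,\mathbb E[D\mathbf 1_{D>\Lambda A}].$$

The sum in the lemma is at most $R\delta^2+\int_\delta^\infty2A\,\nu(A)\,dA$. Integration completes the proof. □

**Lemma 4.4.** *The output of Algorithm 3.1 satisfies*

$$\mathbb E\|\bar v-x^*\|^2\le C\kappa R^{-1-1/(6s)}\mathcal L^{\ell+1}.$$

*Proof.* By Doob's $L^2$ inequality and Definition 2.1,

$$\sum_i\mathbb E\sup_u\|(w_u)_{N_i}\|^2\le4\sum_i\mathbb E\|x^*_{N_i}\|^2\le4s.$$

Lemmas 4.2 and 4.3 and (4.5) now give

$$\mathbb E\sum_{t<R}\sigma_{u(t)}^2\le Ch(\lambda^{-1}+K)+\frac{CkK^{5/2}\mathcal L^{2\ell+1}}{h\Lambda}+CnR\delta^2\le Ck^{-20}\mathcal L^{2\ell+2}.$$

By Lemma 4.1, (3.1) and the Cauchy-Schwarz inequality,

$$\mathbb E\sum_{t<R}g(v_t)\le Ck^{-10}\mathcal L^{\ell+1}+C\lambda K\le Ck^{-10}\mathcal L^{\ell+1}.$$

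Since $k^{10}=R^{1/(6s)}$, the result follows from (2.2) and convexity. □

**Theorem 4.5.** *Let Assumption A hold, let $x^*$ solve (2.1) on $\Omega$, and let $x_0\in\Omega$ and $D\ge\|x_0-x^*\|$ be given. For $0<\varepsilon\le1/3$, there is a randomized method that makes at most*

$$C\,\kappa^{1-\frac1{6s+1}}\log^{C}(n\kappa/\varepsilon)\tag{4.10}$$

*evaluations of $F$ and, with probability at least $1-\varepsilon$, returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon D$. If (1.1) has a solution, a bound of the same form suffices for $\|F(x)\|\le\varepsilon\|F(x_0)\|$.*

*Proof.* Start with the normalized problem. Choose $k$ so that the bound in Lemma 4.4 is at most $1/864$. This is possible with

$$R\le C\kappa^{6s/(6s+1)}\log^C(2n\kappa).$$

By Markov's inequality, $\|\bar v-x^*\|\le1/12$ with probability at least $5/6$. Stop the algorithm after six times the bound on its expected cost, and round its output to a fixed finite $1/12$-net of $X$.

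For every finitely supported prior, we have obtained a deterministic strategy with $O(R\mathcal L)$ queries whose output is within $1/6$ of $x^*$ with probability at least $2/3$. The budget and the finite sets of queries, answers and outputs do not depend on the prior.

There are only finitely many such strategies. Each $F\in\mathcal F$ determines the set of strategies that succeed on it, and only finitely many such sets occur. Von Neumann's minimax theorem therefore gives a distribution on strategies that succeeds with probability at least $2/3$ on *every* $F\in\mathcal F$.

Run this method independently $m$ times, and select an output that is within $1/3$ of more than half of the outputs. With probability $1-e^{-\Omega(m)}$, more than half of the runs succeed. Such an output then exists and is within $1/2$ of $x^*$.

In the original problem, suppose $x_j\in\Omega$ and $\|x_j-x^*\|\le2^{-j}D$. Then $x^*$ also solves (2.1) on the intersection of $\Omega$ with the ball of radius $2^{-j}D$ about $x_j$. Translation and scaling preserve the pattern and $\kappa$. After one evaluation at $x_j$, the normalized method gives $x_{j+1}$ within $2^{-j-1}D$ of $x^*$. We perform $O(\log(1/\varepsilon))$ such stages, each with $m=O(\log(1/\varepsilon))$.

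For the last assertion, take $D=\|F(x_0)\|/\mu$ and replace $\varepsilon$ by $\varepsilon/\kappa$. □

## 5 Hard problems and an application

### 5.1 A lower bound for randomized methods

The notation of this subsection is independent of Sections 3 and 4.

**Theorem 5.1.** *Let $s\ge3$. There is $c_s>0$ such that, for all sufficiently large $\kappa$, there is an $s$-sparse pattern with $\log n=O(\log^2\kappa)$ and the following property. For every randomized method making at most*

$$c_s\big(\kappa/\log^7\kappa\big)^{1-2/s}$$

*evaluations, there is a map $F$ with this pattern, satisfying Assumption A with $L=2$ and $\mu=2/\kappa$, on which the method returns a point with $\|F(x)\|\le\kappa^{-2}\|F(0)\|$ with probability less than $2/3$.*

Here $\Omega=\mathbb R^n$. A translation gives the same bound for $\Omega=\mathbb R^n_+$, with the origin replaced by a positive constant starting vector.

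*Proof.* We encode a sequence of hidden signs in the solution, in such a way that one evaluation uncovers only a few of them. Let $d=s-1$, let $M$ be a large power of two, and put

$$q=M^{10},\qquad m=12\log_2M,\qquad B=m\log_2(qM),\qquad T=MB/2+1.$$

**Gates and circuits.** A *gate* is a nonexpansive, positively homogeneous map with at most $d$ input wires and at most $d$ output wires. A *circuit* is a composition of layers. Each layer applies gates to disjoint sets of wires, and may discard wires or add zero wires. Circuits are again nonexpansive and positively homogeneous. We write $H$ for the gate $(p,p')\mapsto(p+p',p-p')/\sqrt2$.

Only one kind of gate contains unknown data. Fix $J\subset\mathbb F_q$ with $|J|=M$. Choose unit vectors $v_j\in\mathbb R^d$, $j\in J$, at mutual angles at least $2\theta$, where $\theta\le1$ is a constant multiple of $M^{-1/(d-1)}$. A *table gate* stores signs $\xi_j$ and computes

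$$a\mapsto\|a\|(\cos\vartheta(a),\sin\vartheta(a)),\qquad\vartheta(a)=\sum_j\xi_j\big(\theta-\angle(a,v_j)\big)_+ .$$

It is nonexpansive by the law of cosines, since $|\vartheta(a)-\vartheta(a')|\le\angle(a,a')$. Its value at a given point depends on at most one sign, whose index is determined by the point. Put $\eta=\sin^2\theta$.

**Packets.** Let $f$ be a quantity with values in a known finite set. The *packet* $E[f]$ is a group of wires, one for each possible value, carrying $\sqrt E$ on the wire of the actual value and zero on the others. We call $E$ its energy. A sum of packets occupies disjoint groups of wires. Fixed circuits perform the following five operations.

(a) *Split and join:* $(E+E')[f]\leftrightarrow E[f]+E'[f]$. Use an isometry $\mathbb R\to\mathbb R^2$, or its transpose, for each value of $f$.

(b) *Coarsen:* $E[f]\to E[\psi(f)]$. If $\psi$ is at most two-to-one, use the gate $(p,p')\mapsto\sqrt{p^2+p'^2}$. A general $\psi$ on at most $2^B$ values is a composition of $B$ maps that are at most two-to-one: number the elements of each fibre and forget one binary digit at a time.

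(c) *Exchange:* if $\psi$ is at most two-to-one and $\xi$ is a sign, then

$$E[\psi(f),\xi]+E[f]\to E[\psi(f)]+E[f,\xi].$$

To do this, encode the position of $f$ in its fibre by a sign $\xi'$. There are two pairs of wires over each value of $\psi$, and all are zero except over the actual value. There, applying $H$ to both pairs gives $\sqrt{E/2}\,(1,\xi,1,\xi')$. Joining and splitting gives

$$\sqrt E\,\big(1,\tfrac\xi2,\tfrac{\xi'}2,\tfrac\xi2,\tfrac{\xi'}2\big).$$

On the last two wires apply $H$, take absolute values, and apply $H$ again. They become $\sqrt E\,(\frac12,\frac{\xi\xi'}2)$. The first wire now gives $E[\psi(f)]$, and $H\otimes H$ on the other four gives $E[f,\xi]$.

For the last two operations, a *pointer* is a pair $\pi=(j,v)\in J\times\mathbb F_q$. Put $i_x(\pi)=v+jx$ for $x\in\mathbb F_q$. A *bank* consists of $q^2$ table gates, indexed by $(x,i)\in\mathbb F_q^2$. Write $\xi_x(\pi)$ for sign number $j$ of gate $(x,i_x(\pi))$. For fixed $x$, the $qM$ stored signs correspond bijectively to the pointers.

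(d) *Read*, with an error of norm at most $q^{-1/2}$:

$$1[\pi]\to\sum_x\Big(\tfrac{1-\eta}q[i_x(\pi)]+\tfrac\eta q[i_x(\pi),\xi_x(\pi)]\Big).$$

(e) *Gather*, with an error of norm at most $q^{-1/2}$:

$$\sum_x\tfrac1q[i_x(\pi)]\to1[\pi].$$

Both use the following linear map $W$. For each $j$, apply the normalized Fourier transform of $\mathbb F_q$ in the variable $v$. Discard frequency zero, place the coefficient of frequency $\omega$ at $(\omega j,\omega)\in\mathbb F_q^2$, and apply the normalized Fourier transform of $\mathbb F_q^2$.

In characteristic two these are Walsh-Hadamard transforms. Hence $W$ and $W^T$ are circuits of depth $O(\log q)$. Summing characters gives

$$(We_\pi)_{x,i}=q^{-1/2}\big(\mathbf 1_{i=i_x(\pi)}-1/q\big),\qquad W^TWe_\pi=e_\pi-\frac1q\sum_{v'}e_{(j,v')}.$$

Since $W^T$ annihilates constant vectors, it performs (e).

For (d), first map $e_\pi$ to $e_\pi\otimes v_j$ and apply $W$ in each of the $d$ coordinates. Up to an error of norm $q^{-1/2}$, this sends $q^{-1/2}v_j$ to each gate $(x,i_x(\pi))$ and zero to the others. Apply the bank, and then apply $p\mapsto(p_+,p_-)$ to the second output of each table gate.

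**One link of the chain.** Let $b_1,\dots,b_T$ be signs, and put $b_t=1$ for $t\le0$. Regard $\Pi_t=(b_{t-B},\dots,b_{t-1})$ as a list of $m$ pointers $\pi_{t,1},\dots,\pi_{t,m}$. Link $t$ has $m$ banks, whose signs are required to satisfy

$$\prod_{c=1}^m\xi_{t,c,x}(\pi_{t,c})=b_t\qquad\text{for all }x\in\mathbb F_q.\tag{5.1}$$

Suppress $t$ for a moment. For each $c,x$, choose functions $f_{c,x,l}$ of $\Pi$, for $0\le l\le B$, such that $f_{c,x,0}=i_x(\pi_c)$, $f_{c,x,B}=\Pi$, and each is obtained from the next by a map that is at most two-to-one. Define

$$\mathcal C(\Pi)=\sum_c1[\pi_c]+\sum_{c,x}\sum_{l=1}^{B-1}\tfrac\eta q[f_{c,x,l}]+(m-1)\eta[\Pi].$$

Its total energy $P$ satisfies $1\le P\le m(B+1)$. The following circuit performs

$$\mathcal C(\Pi_t)+\eta[\Pi_t]\to\mathcal C(\Pi_t)+\eta[\Pi_{t+1}].\tag{5.2}$$

1. Split the available $m\eta[\Pi]$ into one packet $\frac\eta q[\Pi]$ for each pair $(c,x)$. Read bank $c$ with $1[\pi_c]$.
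2. For each $(c,x)$, apply $B$ successive exchanges to the packet carrying $\xi_{c,x}(\pi_c)$. This produces $\frac\eta q[\Pi,\xi_{c,x}(\pi_c)]$. It consumes the packets labelled $f_{c,x,1},\dots,f_{c,x,B}$ and releases packets labelled $f_{c,x,0},\dots,f_{c,x,B-1}$.
3. Join the packets labelled $i_x(\pi_c)$ and gather them, restoring $1[\pi_c]$.
4. An exchange followed by a coarsening maps $E[\Pi,\xi]+E[\Pi,\xi']$ to $E[\Pi]+E[\Pi,\xi\xi']$. Do this $m-1$ times for each $x$, and then join over $x$. By (5.1), the result is $(m-1)\eta[\Pi_t]+\eta[\Pi_t,b_t]$. Coarsen the last packet to $\eta[\Pi_{t+1}]$.

Put $\zeta=\eta/(PT)$. By (a) and (b), an additional packet $\zeta P[\Pi_t]$ can be converted into $\zeta\mathcal C(\Pi_t)$, where the factor multiplies all energies. Joining this with the output of (5.2), we obtain a circuit for

$$\mathcal C(\Pi_t)+\eta(1+1/T)[\Pi_t]\to(1+\zeta)\mathcal C(\Pi_t)+\eta[\Pi_{t+1}].\tag{5.3}$$

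Pad it with identity gates so that all paths have a common depth $\Delta=O(B)$. It has $2^{O(B)}$ wires. Its output error is at most $2\sqrt{m/q}$, because later layers do not enlarge earlier errors.

**The equation.** Take the $T$ links. Feed the $\mathcal C$-output of each link back to its own $\mathcal C$-input, and feed its last packet to the next link. The last packet of link $T$ is stored on separate wires.

Let $a$ list the values on all wires, and let $\mathcal T(a)$ list the corresponding gate outputs, with zero on wires that no gate feeds. Then $\mathcal T$ is nonexpansive. Let $a^0$ carry $\eta(1+1/T)[\Pi_1]$ on the packet input of link $1$ and zero elsewhere. Define

$$F(a)=a-\gamma\,\mathcal T(a)-a^0,\qquad\gamma^{2\Delta}(1+\zeta)=1.$$

This map is $2$-Lipschitz and $(1-\gamma)$-strongly monotone. Each wire leaves at most one gate and enters at most one gate. So the pattern is $(d+1)$-sparse, and it does not depend on the signs. The condition number satisfies

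$$\kappa_M:=\frac2{1-\gamma}\le\frac{C\Delta PT}\eta\le CM^{s/(s-2)}\log^7M.\tag{5.4}$$

Given $\kappa$, take the largest $M$ for which the right side is at most $\kappa$. Then $\log n=O(B)=O(\log^2\kappa)$.

Put $\beta=\big((1+\zeta)(1+1/T)\big)^{-1}$, so that $\beta^T\ge e^{-2}$. Construct a vector $\bar a$ as follows. Give link $t$ the input in (5.3), with energies multiplied by $\beta^{t-1}$, and propagate it through the interior of the link with a factor $\gamma$ per layer. On the final wires put $\beta^T\eta(1+1/T)[\Pi_{T+1}]$.

By (5.3) and the choices of $\gamma$ and $\beta$, the output of each link matches the inputs that it feeds, up to the error of (5.3). Hence $\|F(\bar a)\|\le2\sqrt{Tm/q}$, and the zero $a^*$ of $F$ satisfies

$$\|a^*-\bar a\|\le\kappa_M\sqrt{Tm/q}=o(\sqrt\eta).$$

Here we used $\kappa_M\le CM^3\log^7M$ and $\sqrt\eta\ge1/(CM)$.

We have $\|F(0)\|\ge\sqrt\eta$, and the final packet of $\bar a$ has norm at least $\|F(0)\|/e$. Any point with residual at most $\kappa^{-2}\|F(0)\|$ is within $\|F(0)\|/(2\kappa)$ of $a^*$. For large $\kappa$, its largest entry on the final wires therefore identifies $\Pi_{T+1}$, and hence $b_T$.

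**The last sign stays hidden.** Choose the $b_t$ independently and uniformly, and choose all stored signs uniformly subject to (5.1). Consider a deterministic method with $M/2$ evaluations.

We give it extra information. After it chooses query number $r$, we reveal $b_t$ and all stored signs of every link $t\le rB$. We then reveal the at most one sign that the query reads in each table gate. This determines the value of $F$.

The stored signs can be sampled when they are first read. Each is uniform, unless it is the last unread factor of a product in (5.1).

Modify the experiment by always giving a fresh uniform answer for a newly read sign in a link not yet revealed. When a link is revealed, fill in its unread signs by the original rule. The two experiments agree until all $m$ factors of some product (5.1) have been read in an unrevealed link.

In the modified experiment, the first $r$ queries are independent of $(b_t)_{t>(r-1)B}$. Fix $t>B$ and $x$, and let $r$ be the largest integer with $rB<t$. The pointers in $\Pi_t$ are uniform, mutually independent, and independent of the first $r$ queries.

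In each bank, those queries read at most $rq$ of the $qM$ signs belonging to $x$, and $r\le M/2$. All $m$ factors are therefore read with probability at most $2^{-m}$. So the experiments differ with probability at most $Tq\,2^{-m}=o(1)$.

Since $T>MB/2$, everything seen in the modified experiment is independent of $b_T$. The method therefore succeeds with probability at most $1/2+o(1)$. Averaging over its random choices extends this to randomized methods. The choice of $M$ in (5.4) gives the stated number of evaluations. □

### 5.2 Application to convex constrained monotone equations

**Corollary 5.2.** *Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a known $s$-sparse pattern. Suppose that $F$ has a zero $x^*\in\Omega$ within a known distance $D$ of $x_0\in\Omega$. For $0<\varepsilon<LD$, a randomized method finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon$, with probability at least $2/3$, using at most*

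$$C\,(LD/\varepsilon)^{2-\frac2{6s+7}}\log^C(2nLD/\varepsilon)$$

*evaluations.*

*Proof.* Put $\mu=\varepsilon^2/(36LD^2)$. On $\Omega\times\mathbb R^n$, consider problem (2.1) for the map

$$(x,z)\mapsto\big(L(x-z)+\mu(x-x_0),\ F(z)+L(z-x)+\mu(z-x_0)\big).$$

This map is $(s+1)$-sparse, $\mu$-strongly monotone and $4L$-Lipschitz. Let $\hat w=(\hat x,\hat z)$ be its solution, and put $w_0=(x_0,x_0)$ and $w^*=(x^*,x^*)$. Testing (2.1) at $w^*$ and using monotonicity gives

$$L\|\hat x-\hat z\|^2\le\mu\langle\hat w-w_0,w^*-\hat w\rangle\le\mu D^2/2.$$

The middle term is nonnegative, so also $\|\hat w-w_0\|\le\sqrt2D$.

The variable $z$ is unconstrained, so $F(\hat z)=L(\hat x-\hat z)-\mu(\hat z-x_0)$. It follows that

$$\|F(\hat x)\|\le2L\|\hat x-\hat z\|+\sqrt2\mu D\le3D\sqrt{L\mu}=\varepsilon/2.$$

Apply Theorem 4.5 to find a feasible pair within $\varepsilon/(2L)$ of $\hat w$, and return its first component. □

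## 6 Conclusions

For Lipschitz, strongly monotone equations with a known $s$-sparse pattern and $s\ge3$, the optimal exponent of $\kappa$ in the randomized evaluation complexity, up to logarithmic factors, lies between $1-2/s$ and $1-1/(6s+1)$. Sparsity therefore helps even without differentiability or a monotone decomposition. In contrast to the affine case, it does not remove the polynomial dependence on $\kappa$.

Three questions remain open here. The constant in $\Theta(1/s)$ is not determined. Our method is defined by a very large finite game, and we have not shown that a deterministic or polynomial-time method attains its rate. Finally, the hard patterns of Theorem 5.1 are not banded, so tridiagonal problems such as those in [2] may admit a smaller exponent.
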